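\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\conv{{\mathrm{conv}}}
\def\wu{{\overline w}}
\def\wl{{\underline w}}

\begin{document}

\title{\bf Deciding Convex Hull Descriptions of Ramping Formulations for All Horizons and Capacities: One Linking Variable versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether an algorithm can verify that a unit commitment formulation gives the convex hull for every number of time periods and every integer capacity. We consider formulations in which the same constraints join every two consecutive periods. Each constraint bounds a continuous variable, or the difference of two, by an affine function of the binary variables, with coefficients affine in the capacity. The answer depends on how many continuous variables link consecutive periods: 1) with one linking variable, as for a single generator, the set of capacities for which the formulation is the convex hull for all horizons is eventually periodic and computable; 2) with two linking variables, the question is undecidable, even if each period has one binary variable and it is used only for a minimum output; and 3) with three linking variables, it is undecidable even for fixed numerical data, if either upper bounds may be omitted or proportional ramp limits are allowed. Auxiliary continuous variables are permitted in all three results.
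\end{abstract}

\section{Introduction} \label{sec:intro}

We consider $T\ge 2$ time periods and an integer capacity $C\ge1$. Period $t$ has a vector $x_t\in\R^k$ of \emph{linking} variables (e.g., generation amounts) and a vector $y_t$ of $d$ binary variables (e.g., online and start-up statuses). A vector $w_t$ of \emph{auxiliary} continuous variables may be used between periods $t$ and $t+1$. A \emph{ramping formulation} is a list of $r$ constraints of the form
\begin{equation}
v-v'\ \le\ \beta_0+\beta_1^{\top}y_t+\beta_2^{\top}y_{t+1}, \label{eqn:ramp}
\end{equation}
where each of $v$ and $v'$ is the constant $0$ or an entry of $(x_t,w_t,x_{t+1})$. Every entry of $\beta_0,\beta_1,\beta_2$ is an affine function of $C$ with integer coefficients and does not depend on $t$. The list includes $0\le y_t,y_{t+1}\le 1$ and $0\le v\le\kappa C$ for every continuous variable $v$, where $\kappa$ is a fixed positive integer. We call the copy of the list for period $t$ \emph{block} $t$, and define
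\[
Q_T(C):=\bigl\{(x,w,y): \mbox{blocks } 1,\ldots,T-1 \mbox{ hold}\bigr\},\qquad
P_T(C):=\bigl\{(x,w,y)\in Q_T(C): y \mbox{ binary}\bigr\}.
\]
Thus there are no separate initial or terminal constraints. We call $Q_T(C)$ \emph{ideal} if it equals $\conv(P_T(C))$.

The generation bounds, ramp limits, start-up/shut-down limits, and logical constraints of a single generator have the form \eqref{eqn:ramp} with $k=1$. Minimum-up/-down times are included by carrying copies of recent binary variables in $y_t$, with the history before period $1$ left free.

Short horizons can be misleading. Consider
\begin{equation}
2y_t\le x_t\le C,\qquad |x_{t+1}-x_t|\le 2,\qquad 0\le y_t\le 1. \label{eqn:example}
\end{equation}
For even $C$, this is ideal for every $T$, by total unimodularity in the variables $(x/2,y)$. For odd $C\ge3$, an extreme point has a fractional $y_t$ only if $x_t=1$ is reached from $C$ by full ramp steps. The first failure is therefore at $T=(C+1)/2$.

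Convex hulls for general $T$ are known for minimum-up/-down times \cite{lee,rajan}, and with start-up and shut-down limits added \cite{gentile}. With ramping, there are exact extended formulations \cite{knueven,panzhou}, while many descriptions in the original variables concern two or three periods \cite{damci,elgersma,pan16,tian}. Pan and Guan \cite{pan17} state descriptions for general $T$. They generate the extreme points of the convex hull from trees with repeating subtrees, find tight inequalities at each, and pass from an operating range of two ramp steps to a general capacity by repeating the pattern. Every extreme point of $\conv(P_T(C))$ is an extreme point of $Q_T(C)$, ideal or not, so such a count does not by itself exclude fractional extreme points. It does raise the question of this paper: can the repeating structure be turned into a complete method for proving convex hull results for all horizons and all capacities?

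For one explicitly given system, recognizing integrality is coNP-complete \cite{py}. Periodic optimization problems are often PSPACE-hard \cite{orlin}, and the stability of linear model predictive control is undecidable \cite{lofberg}. These results do not answer our question. For a fixed $C$, the question has finitely many states and an elementary pumping argument settles it (Proposition~\ref{prop:short}). The difficulty is that $C$ is unbounded. A fractional point mixes several schedules, each with its own generation amount, and several unbounded counters can simulate any computation.

We locate the exact boundary. Section~\ref{sec:one} gives an algorithm for $k=1$, with any number of binary and auxiliary variables. Section~\ref{sec:two} shows that no algorithm exists for $k=2$. It also shows that for $k=3$ the question for fixed data becomes undecidable if upper bounds may be omitted or proportional ramp limits are allowed.

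\section{Decidability for One Linking Variable with General $T$ Time Periods and General Capacity} \label{sec:one}

In this section, we first describe a shortest horizon on which a formulation fails. We then show that, for $k=1$, the failure can be certified while storing only one generation amount.

A \emph{word} $\omega=(\omega_1,\ldots,\omega_{T-1})$ selects a subset $\omega_t$ of the constraints of each block. Its \emph{equations} are the selected constraints at equality, and they define a face $F(\omega)$ of $Q_T(C)$. We write $\omega[i,j]=(\omega_i,\ldots,\omega_j)$. By time invariance, $F(\omega[i,j])$ is a face of $Q_{j-i+2}(C)$.

The polytope $Q_T(C)$ is ideal if and only if each nonempty face has a point with binary $y$. The continuous columns of \eqref{eqn:ramp} are totally unimodular. Hence, for a positive integer $D$, a face containing a point whose $y$ part has entries in $D^{-1}\Z$ contains a point with the same $y$ part and all entries in $D^{-1}\Z$. In particular, each face of an ideal $Q_T(C)$ is the convex hull of its integer points.

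A \emph{shortest counterexample} for $C$ consists of the smallest $T$ for which $Q_T(C)$ is not ideal, an extreme point $z$ whose $y$ part $y^*$ is not binary, and the word $\omega$ of all constraints tight at $z$. Then $z$ is the only solution of the equations of $\omega$.

\begin{proposition} \label{prop:short}
Let $k$ be arbitrary. In a shortest counterexample, let $A_t$ be the set of values of $(x_t,y_t)$ at the integer points of $F(\omega[1,t-1])$. Then $A_2,\ldots,A_{T-1}$ are distinct. Consequently, $T\le 2+2^{(\kappa C+1)^k2^d}$.
\end{proposition}
\begin{proof}
Suppose that $A_t=A_{t'}$ with $t<t'$, and let $\omega'$ be $\omega[1,t-1]$ followed by $\omega[t',T-1]$. Since $Q_{t'}(C)$ is ideal, the period-$t'$ part of $z$ lies in $\conv(A_{t'})=\conv(A_t)$. Thus $F(\omega')$ is nonempty. Its horizon is shorter than $T$, so it has an integer point. The period-$t$ part of this point lies in $A_t=A_{t'}$. Replacing its first $t$ periods by a suitable integer point of $F(\omega[1,t'-1])$ gives an integer point of $F(\omega)=\{z\}$, a contradiction. The bound follows by counting the possible sets $A_t$.
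\end{proof}

For the rest of this section, let $k=1$. We regard the selected constraints of a block as edges of a graph whose nodes are its continuous variables and the constant $0$. The cycles of this graph, including loops, give equations in $(y_t,y_{t+1})$, which we call \emph{local equations}.

The block \emph{anchors} $x_t$ if $x_t$ is connected to node $0$. A connecting path then expresses $x_t$ as an affine function of $(y_t,y_{t+1})$. The same definition applies to $x_{t+1}$. The block is a \emph{join} if $x_t$ and $x_{t+1}$ are connected to each other but not to $0$, in which case a path expresses $x_{t+1}-x_t$. We fix these paths once for each possible $\omega_t$. Eliminating $w_t$ from the equations of the block leaves exactly these expressions and the local equations.

A \emph{span} is a pair $i<j$ such that block $i$ anchors $x_{i+1}$, block $j$ anchors $x_j$, and all blocks between them are joins. A span expresses $x_j$ in two ways, and we denote their difference by $\lambda_{ij}(y)$. The equations of $\omega$ are solvable for a given $y$ if and only if
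\begin{equation}
y \mbox{ satisfies all local equations, and } \lambda_{ij}(y)=0 \mbox{ for every span } (i,j). \label{eqn:solvable}
\end{equation}
We set $N=2^{r+4^d}$ and $M=2^{2d+1+N}$.

\begin{proposition} \label{prop:structure}
One can compute a finite set $\Sigma$ of rational numbers, independent of $C$, such that every shortest counterexample with $T\ge3$ has the following properties.
\begin{itemize}
\item[1)] The word $\omega$ has at most $N$ spans.
\item[2)] At most $M$ vectors $y\in\{0,1\}^{dT}$ satisfy the local equations of blocks $1,\ldots,T-2$.
\item[3)] Either $y^*\in\Sigma^{dT}$, or $(1,T-1)$ is a span and $y^*$ lies on a line $y(\theta)=y^0+\theta y^1$ with $y^0,y^1\in\Sigma^{dT}$ and $y^1\ne0$. In the latter case, the equations of $\omega[1,T-2]$ are solvable for each $y(\theta)$, and so are those of $\omega[2,T-1]$.
\end{itemize}
\end{proposition}
\begin{proof}
1) A span is determined by its first block $i\le T-2$. Since this block anchors $x_{i+1}$, the set $A_{i+1}$ is determined by $\omega_i$ and by the set of pairs $(y_i,y_{i+1})$ at the integer points of $F(\omega[1,i])$. There are at most $N$ such data, and Proposition~\ref{prop:short} forbids a repetition.

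2) Let $\Phi=F(\omega[1,T-2])$. The first $T-1$ periods of $z$ satisfy all unselected constraints strictly, so the affine hull of $\Phi$ is the solution set of the equations of $\omega[1,T-2]$. A direction of this affine hull that vanishes on $(x_{T-1},y_{T-1})$, extended by zeros, preserves all equations of $\omega$. It must therefore be zero, and so $\dim\Phi\le d+1$.

Let $Y'\subseteq\R^{dT}$ be the affine space of all $y$ for which the equations of $\omega[1,T-2]$ are solvable. Since $\Phi$ is integral and $y_T$ is free, $Y'$ has dimension at most $2d+1$ and is the affine hull of at most $2d+2$ binary vectors. Dropping the span equations raises the dimension by at most $N$. An affine space of dimension $e$ contains at most $2^e$ binary vectors, which proves 2).

3) Define $Y''$ in the same way from $\omega[2,T-1]$. By symmetry, it is also the affine hull of at most $2d+2$ binary vectors. Every condition in \eqref{eqn:solvable} belongs to one of the two subwords, except that of a span $(1,T-1)$. The only solution of \eqref{eqn:solvable} is $y^*$. Hence $Y'\cap Y''$ is either the point $y^*$ or, only if $(1,T-1)$ is a span, a line.

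This intersection is found by equating two affine combinations of binary vectors, with at most $4d+4$ unknown weights. After repeated rows are deleted, there are only finitely many such systems for a given $d$. We solve all those whose intersection is a point or a line, and let $\Sigma$ contain the entries of a rational point, and of a rational direction for a line, from each.
\end{proof}

In the second case of 3), the denominators of $y^*$ need not be bounded. We avoid storing $y^*$ by testing a nearby point on the line. For $y^0,y^1$ with entries in $\Sigma$ and a set $S$ of at most $M$ binary vectors of the same length, consider the interval
\begin{equation}
\{\theta: y^0+\theta y^1\in\conv(S)\}. \label{eqn:interval}
\end{equation}
Up to repeated rows, only finitely many linear systems define such intervals. We can thus compute a positive integer $E$ such that all their finite endpoints lie in $E^{-1}\Z$. We also compute an integer $\Theta$ such that $|\theta|<\Theta$ whenever $y^1\neq0$ and $0\le y^0+\theta y^1\le1$.

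A \emph{cell} is an interval $[i/E,(i+1)/E]\subseteq[-\Theta,\Theta]$ with $i\in\Z$. If the interval \eqref{eqn:interval} contains the midpoint of a cell, then it contains the whole cell.

We call a word $\omega$ with $T\ge3$ a \emph{certificate} for $C$ if it satisfies 1) and 2) of Proposition~\ref{prop:structure}, no binary $y$ satisfies \eqref{eqn:solvable}, and one of the following holds.
\begin{itemize}
\item[(a)] The face $F(\omega)$ has a point with $y\in\Sigma^{dT}$.
\item[(b)] The pair $(1,T-1)$ is a span, and there are $y^0,y^1\in\Sigma^{dT}$ and a cell $[\theta_0,\theta_1]$ with midpoint $\bar\theta$ as follows. With $y(\theta)=y^0+\theta y^1$, each of the faces $F(\omega[1,T-2])$ and $F(\omega_{T-1})$ has a point whose $y$ part agrees with $y(\bar\theta)$, and
\[
\lambda_{1,T-1}(y(\theta_0))\cdot\lambda_{1,T-1}(y(\theta_1))\le 0 .
\]
\end{itemize}

\begin{proposition} \label{prop:certificate}
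Suppose that $Q_2(C)$ is ideal. Then $Q_T(C)$ fails to be ideal for some $T$ if and only if $C$ has a certificate.
\end{proposition}
\begin{proof}
First consider any word satisfying 2), with $Q_{T-1}(C)$ ideal. The projections of $F(\omega[1,T-2])$ and $F(\omega_{T-1})$ onto their $y$ variables are convex hulls of at most $M$ binary vectors. The values of $\theta$ for which these faces have a point agreeing with $y(\theta)$ therefore form two intervals $J'$ and $J''$ of the form \eqref{eqn:interval}.

Suppose that a certificate exists and all horizons are ideal. Since $F(\omega)$ has no point with binary $y$, it is empty, so (b) holds. Both $J'$ and $J''$ contain $\bar\theta$, and hence the cell. At some $\theta$ in the cell we have $\lambda_{1,T-1}(y(\theta))=0$. Points of the two faces that agree with this $y(\theta)$ have the same value of $x_{T-1}$. They combine to a point of $F(\omega)$, a contradiction.

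Conversely, take a shortest counterexample. It satisfies 1) and 2), and no binary $y$ satisfies \eqref{eqn:solvable}. If $y^*\in\Sigma^{dT}$, then (a) holds. Otherwise, write $y^*=y(\theta^*)$ as in 3). The relevant parts of $z$ lie in the relative interiors of the two faces, and their equations are solvable along the whole line. Thus $\theta^*$ is interior to $J'$ and $J''$, and any cell containing $\theta^*$ lies in both. The affine function $\lambda_{1,T-1}(y(\theta))$ vanishes at $\theta^*$, so this cell satisfies (b).
\end{proof}

We search for certificates with the following theorem of Ibarra, Jiang, Tran, and Wang \cite{ijtw}. Consider a nondeterministic finite automaton with a two-way head on a unary input $1^n$ between endmarkers. Give it finitely many counters, each of which changes between increasing and decreasing a bounded number of times. Then the accepted language is regular, and an equivalent ordinary finite automaton can be computed. In particular, the accepted integers $n$ form an eventually periodic set that can be computed. Storing a bounded number in the head position, as we do below, is a standard device for such machines.

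\begin{theorem} \label{thm:one}
For a ramping formulation with $k=1$, the set
\[
\{C\ge1: Q_T(C) \mbox{ is ideal for every } T\ge2\}
\]
is eventually periodic, and a finite description of it can be computed from the formulation. In particular, it is decidable whether $Q_T(C)$ is ideal for all $T$ and all $C$.
\end{theorem}
\begin{proof}
The entries of the vectors $y$ in (a), and of $y(\theta_0),y(\bar\theta),y(\theta_1)$ in (b), lie in a computable finite set. We add $0$ and $1$ to this set and let $D$ be a common denominator.

Fix a subset $\omega_t$ and values of $y_t,y_{t+1}$ with entries in this set. The resulting face of the block is a system of difference constraints. It is nonempty exactly when its graph has no negative cycle. Its projection onto $(x_t,x_{t+1})$ is then given by lower and upper limits on $x_t$, $x_{t+1}$, and $x_{t+1}-x_t$, obtained from shortest paths.

Path and cycle lengths are affine in $C$, and we have only finitely many choices. We can therefore compute $C_0\ge1$ such that, for $C\ge C_0$, nonemptiness and the truth of each local equation are independent of $C$, and each limit is a single affine function of $C$. Write $C=C_0+n$. After multiplication by $D$, each limit has the form $an+b$ with $a,b\in\Z$. The difference between an upper limit and its lower limit has $a,b\ge0$, because it is nonnegative for all $n\ge0$.

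We describe a machine that accepts $1^n$, $n\ge1$, exactly when $C_0+n$ has a certificate. It chooses case (a), or case (b) and a cell. It then guesses $\omega$ and the required $y$ vectors period by period, and performs three checks together.

\emph{1. Feasibility.} By total unimodularity, we may take each $Dx_t$ to be an integer. The machine stores $Dx_t=an+h$, with $0\le h<n$, by keeping $a$ in its finite control and $h$ as its head position. It can add $\pm1$ and $\pm n$ and test the sign, so it can compare $Dx_t$ with any limit.

It can also add an arbitrary integer in $[0,n]$. To do so, it either moves the head to some $h'\ge h$, or increases $a$ by one and moves the head to some $h'\le h$. To pass from $x_t$ to $x_{t+1}$, it adds the scaled lower limit on the difference, followed by the appropriate numbers of arbitrary increments from $[0,n]$ and $\{0,1\}$. The first value $x_1$ is generated in the same way. Throughout, $|a|$ is bounded independently of $n$ and $T$. In case (b), the last block is tested separately in the finite control.

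\emph{2. The binary solutions.} The machine guesses $M$ binary sequences, with repetitions allowed. It must verify that they include every binary $y$ satisfying the local equations of blocks $1,\ldots,T-2$. For each binary prefix satisfying those equations so far, consider the pair consisting of its last value and the set of guessed sequences that agree with it. The set of all these pairs can be maintained in the finite control. At the end, every pair must have a nonempty second component. The machine also records which guessed sequences violate a local equation of any block.

\emph{3. The spans.} The machine guesses where the spans begin, verifies the guesses, and checks that there are at most $N$. For each span, it evaluates $D\lambda_{ij}$ at the $M$ guessed sequences and, in case (b), at $y(\theta_0)$ and $y(\theta_1)$. Each value is a sum over blocks of terms $a_tn+b_t$ with bounded integers $a_t,b_t$. Four increasing counters collect the positive and negative parts of these integers.

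After the last block, the head is free. The machine multiplies by $n$ by sweeping the input once for each unit that it removes from an $a$-counter, while increasing the matching $b$-counter. It then obtains the sign of the sum by decreasing the two $b$-counters together. These signs determine whether every guessed sequence violates \eqref{eqn:solvable}, and whether the inequality in (b) holds.

The machine uses at most $4N(M+2)$ counters, each with at most one reversal. By \cite{ijtw}, the capacities $C>C_0$ with a certificate form a computable eventually periodic set.

It remains to treat $T=2$ and small $C$. The basic solutions of $Q_2(C)$ and their slacks are rational functions of $C$. Beyond a computable threshold, whether $Q_2(C)$ is ideal is therefore independent of $C$. Proposition~\ref{prop:certificate} now settles all large capacities, and Proposition~\ref{prop:short} settles each of the finitely many others.
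\end{proof}

\begin{remark}
Example \eqref{eqn:example} shows that ``eventually periodic'' cannot be replaced by ``eventually constant'', and that no bound on the horizon is valid for all capacities. We make no claim that the algorithm is efficient.
\end{remark}

\section{Undecidability Results for Two and Three Linking Variables} \label{sec:two}

In this section, we build formulations in which all data are even except for one bound. As in \eqref{eqn:example}, a fractional extreme point appears only if an odd value travels from that bound to a binary variable through tight constraints. We arrange that it can do so only along an accepting computation.

We fix an even number $G$ and call some continuous variables \emph{hubs}. The bounds will keep each \emph{low} hub at most $G-2$ and each \emph{high} hub at least $G$. A \emph{switch} from hub $h$ to hub $h'$, with \emph{guard} $[g,g']$ and \emph{step} $\delta$, has two auxiliary variables $\wl,\wu$ of its own and the constraints
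\begin{subequations} \label{eqn:switch}
\begin{align}
& \wl\le\wu,\qquad g\le\wu,\qquad \wl\le g', \\
& h\le\wu,\qquad \wl+\delta\le h' && \mbox{if $h$ is low}, \\
& \wl\le h,\qquad h'\le\wu+\delta && \mbox{if $h$ is high}.
\end{align}
\end{subequations}
We require $g'\le G-2$ if $h$ is low and $g\ge G$ if $h$ is high. If $g'=\infty$, its constraint is omitted. The switch is \emph{active} if $\wl=\wu=h$ and $h'=h+\delta$. In that case $h\in[g,g']$.

To \emph{couple} a family of named switches from one low hub to another with a family of named switches from one high hub to another, we add
\begin{equation}
\wl \mbox{ of the high switch}\ \le\ \wu \mbox{ of the low switch} \label{eqn:couple}
\end{equation}
for each pair with different names. Each family is coupled with only one other family. No other constraint will contain two continuous variables. The \emph{tight graph} of a point has the continuous variables as nodes, and its edges are the tight constraints containing two of them.

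\begin{proposition} \label{prop:switch}
At any feasible point, the following hold.
\begin{itemize}
\item[1)] An active low switch and an active high switch from coupled families have the same name.
\item[2)] If two distinct hubs are connected by a simple path of the tight graph with no hub inside it, then some switch between them is active.
\end{itemize}
\end{proposition}
\begin{proof}
1) Otherwise, \eqref{eqn:couple} would give $G\le G-2$.

2) The inner variables of the path belong to one uncoupled switch or to one pair of coupled families. In the first case, the path consists of the three edges of that switch, which is thus active.

In the second case, all inner variables have a common value $v$, since the constraints between them have right-hand side zero. If the path has an end at a low hub, then $v$ equals that hub or a variable $\wl\le g'$ of a low switch, so $v\le G-2$. Similarly, an end at a high hub gives $v\ge G$. The two ends are therefore the hubs $h,h'$ of a single family, and $v=h$. The variable next to $h'$ does not occur in \eqref{eqn:couple}, so the path reaches it from the other variable of the same switch. That switch is active.
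\end{proof}

A two-counter machine has states $0,\ldots,K$, counters $A$ and $B$, and instructions $(q,\alpha,\alpha',q')$. An instruction passes from state $q$ to state $q'$ while applying operation $\alpha$ to $A$ and $\alpha'$ to $B$. The ordinary operations are \emph{inc}, \emph{dec} (allowed at positive values), \emph{stay}, and \emph{zero} (allowed only at zero, with no change).

The only instruction involving state $0$ or the operation \emph{begin} is $(0,\mathit{begin},\mathit{begin},1)$. It sets $A$ to the input $I\ge0$ and $B$ to zero. The only instruction involving state $K$ or the operation \emph{finish} is $(K-1,\mathit{finish},\mathit{finish},K)$, allowed when both counters are zero. The machine accepts $I$ if it has a run from $0$ to $K$. By Minsky's theorem \cite{minsky}, there is a fixed machine for which acceptance is undecidable. The normal form is obtained by emptying the counters before halting.

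We now define a formulation with linking variables $s_t,a_t$ and one binary variable $y_t$. Let
\[
\sigma_q=2C(K+1+q),\qquad G=2C(2K+3),\qquad U=G+8C .
\]
All continuous variables lie in $[0,U]$. The hub $s_t$ is low, the hub $a_t$ is high, and in every period
\begin{equation}
\sigma_0+1\le s_t\le\sigma_{K+1},\qquad a_t\ge G+2y_t,\qquad 0\le y_t\le1. \label{eqn:hubs}
\end{equation}
We call $a_t\ge G+2y_t$ the \emph{minimum-output constraint}. The value $s_t=\sigma_q+2c+1$, with $0\le c<C$, represents state $q$ and $B=c$. The value $a_t=G+5+2c$ represents $A=c$. We call $G+1$ and $G+3$ the \emph{start} and \emph{end} values of $a_t$.

Block $t$ has one switch from $a_t$ to $a_{t+1}$ for each operation, named by that operation. For each instruction $(q,\alpha,\alpha',q')$, it has a switch from $s_t$ to $s_{t+1}$ named $\alpha$, whose guard and step are given in row $\alpha'$ of the following table.
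\begin{center}
\begin{tabular}{l|ll|ll}
 & \multicolumn{2}{c|}{from $a_t$ to $a_{t+1}$} & \multicolumn{2}{c}{from $s_t$ to $s_{t+1}$}\\
operation & guard & step & guard & step\\ \hline
\emph{begin} & $[G,G+2]$ & $4+2I$ & $[\sigma_q,\sigma_q+2]$ & $\sigma_{q'}-\sigma_q$\\
\emph{inc} & $[G+4,\infty]$ & $2$ & $[\sigma_q,\sigma_{q+1}-2]$ & $\sigma_{q'}-\sigma_q+2$\\
\emph{dec} & $[G+6,\infty]$ & $-2$ & $[\sigma_q+2,\sigma_{q+1}]$ & $\sigma_{q'}-\sigma_q-2$\\
\emph{stay} & $[G+4,\infty]$ & $0$ & $[\sigma_q,\sigma_{q+1}]$ & $\sigma_{q'}-\sigma_q$\\
\emph{zero} & $[G+4,G+6]$ & $0$ & $[\sigma_q,\sigma_q+2]$ & $\sigma_{q'}-\sigma_q$\\
\emph{finish} & $[G+4,G+6]$ & $-2$ & $[\sigma_q,\sigma_q+2]$ & $\sigma_{q'}-\sigma_q$
\end{tabular}
\end{center}
We couple these two families. We also add one uncoupled switch, called a \emph{rung}, from $s_{t+1}$ to $a_{t+1}$, with guard $[\sigma_K,\sigma_K+2]$ and step $G+2-\sigma_K$.

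On odd values, the switches in the table perform the stated operations. None enters state $0$ or the start value, and none leaves state $K$ or the end value. A rung connects only $s_t=\sigma_K+1$ with the end value of $a_t$.

\begin{proposition} \label{prop:simulate}
If the machine does not accept $I$, then $Q_T(C)$ is ideal for all $T$ and $C$. If it has an accepting run of $T-1$ steps, then $Q_T(C)$ is not ideal for any sufficiently large $C$.
\end{proposition}
\begin{proof}
Suppose that an extreme point has $0<y_{t^*}<1$. Its minimum-output constraint must be tight, so $G<a_{t^*}<G+2$. Consider the component of $a_{t^*}$ in the tight graph. Some variable in it is held by a tight bound, or by a tight minimum-output constraint with $y_t\in\{0,1\}$. Otherwise, we could shift the component by $\pm\epsilon$ for a small $\epsilon>0$, shift the fractional $y_t$ attached to it by $\pm\epsilon/2$, and remain feasible.

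All steps are even, so the values in the component are integers of the same parity. Thus $a_{t^*}=G+1$ and all these values are odd. The only odd bound is $s_t\ge\sigma_0+1$. Hence a simple path of the tight graph runs from some $s_\tau=\sigma_0+1$ to $a_{t^*}$. By Proposition~\ref{prop:switch}, consecutive hubs on it are connected by active switches. We follow the path.
\begin{itemize}
\item[1)] From $s_\tau$, it cannot go backward in time or take a rung. Being simple, it moves forward along the hubs $s_t$ until it takes a rung in some period $\tau'>\tau$. There $s_{\tau'}$ represents state $K$ and $a_{\tau'}$ has the end value.
\item[2)] From $a_{\tau'}$, it must go backward. Each further hub that it meets is left by an active switch, so that hub does not have the end value and has no active rung. The path thus continues backward to $a_{t^*}$, and $t^*<\tau'$.
\item[3)] In block $t=\max\{\tau,t^*\}$, both families have an active switch. One of these is named \emph{begin}, and hence both are. So $s_t$ represents state $0$ and $a_t$ has the start value. Neither can be entered, which gives $\tau=t^*$.
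\end{itemize}
In each of blocks $\tau,\ldots,\tau'-1$, both families therefore have active switches with the same name. The hub values form an accepting run on input $I$.

Conversely, take an accepting run of $T-1$ steps and let $C$ exceed all its counter values. Give the hubs the corresponding values and set every $y_t=1/2$. Make the switches of the run and the rung in period $T$ active. For every other switch, set $\wl=0$ and $\wu=U$.

These other switches satisfy \eqref{eqn:switch}. Indeed, $\delta\le h'$ for each switch leaving a low hub, and $h'\le U-2\le U+\delta$ for each switch leaving a high hub. Constraints \eqref{eqn:couple} hold because each involves one of these other switches. The point is therefore feasible.

The bound $s_1\ge\sigma_0+1$, the edges of the active switches, and $a_1\ge G+2y_1$ are tight. As equations, they force $a_1=G+1$ and $y_1=1/2$. They thus define a nonempty face with no binary point.
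\end{proof}

\begin{theorem} \label{thm:two}
It is undecidable whether a ramping formulation with $k=2$ is ideal for all $T$ and all $C$. This holds even if each period has one binary variable, which occurs only in its own bounds and in a minimum-output constraint, and the formulation is fixed except for the right-hand side of one constraint.
\end{theorem}
\begin{proof}
We apply Proposition~\ref{prop:simulate} to a fixed machine with an undecidable acceptance problem. The construction has the form \eqref{eqn:ramp} with $\kappa=4K+14$, and $I$ occurs only in the step of one switch.
\end{proof}

Next, we remove the parameter $C$. By Proposition~\ref{prop:short}, the question for fixed data is decidable for every $k$ if all variables are bounded and all constraints have the form \eqref{eqn:ramp}. Neither assumption can be dropped.

\begin{theorem} \label{thm:three}
Consider time-invariant formulations with fixed rational data, three linking continuous variables, auxiliary continuous variables, and one binary variable per period. It is undecidable whether such a formulation is ideal for all $T$, in each of the following settings.
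\begin{itemize}
\item[1)] All constraints have the form \eqref{eqn:ramp} with integer data. The continuous variables are nonnegative but need not have upper bounds.
\item[2)] All variables lie in $[0,1]$. Each constraint is a bound, a proportional ramp limit $v\le\gamma v'$ with $\gamma>0$, or a constraint containing one continuous and one binary variable.
\end{itemize}
\end{theorem}
\begin{proof}
1) We give counter $B$ its own high hub $b_t$. Split each instruction $(q,\alpha,\alpha',q')$ into two halves through a new state of its own, and renumber the states so that $0$ is first and $K$ is last. Define $\sigma_q$ and $G$ as above with $C=1$, and omit the upper bound $U$. We modify the construction as follows.
\begin{itemize}
\item The low hubs are $s_t$ and an auxiliary variable $s'_t$, with the even bounds $\sigma_0$ and $\sigma_{K+1}$. First halves give switches from $s_t$ to $s'_t$ named $\alpha$. Second halves give switches from $s'_t$ to $s_{t+1}$ named $\alpha'$. A half from state $q$ to state $q'$ has guard $[\sigma_q,\sigma_q+2]$ and step $\sigma_{q'}-\sigma_q$.
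\item The hubs $a_t$, their switches, their minimum-output constraints, and the rungs are as before. Their switches are coupled with the first halves.
\item We impose $b_t\ge G+1$, which is now the only odd bound. The switches from $b_t$ to $b_{t+1}$ are coupled with the second halves. They are those of $a_t$, except that \emph{begin} has guard $[G+2,G+4]$ and step $2$, and \emph{finish} has step $-4$. Thus $b_t$ has start value $G+3$ and end value $G+1$.
\item A second rung goes from $s_t$ to $b_t$, with guard $[\sigma_0,\sigma_0+2]$ and step $G+2-\sigma_0$.
\end{itemize}
The relaxation is pointed and its recession directions have $y=0$. It is therefore ideal exactly when all its extreme points have binary $y$.

Given a fractional extreme point, the shifting argument yields a simple tight path with odd values from some $b_{\tau''}=G+1$ to some $a_{t^*}=G+1$. From the end value of $b$, the path must go backward until it takes a second rung in a period $\tau<\tau''$, where $s_\tau$ represents state $0$. It cannot return through another such rung, because state $0$ cannot be entered.

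Steps 1)--3) in the proof of Proposition~\ref{prop:simulate} now apply. They give a period $\tau'$ in state $K$, with active low switches and active $a$-switches in blocks $\tau,\ldots,\tau'-1$. If $\tau''<\tau'$, then the $b$-switch in block $\tau''-1$ is \emph{finish}. By coupling, $s_{\tau''}$ represents state $K$, which no instruction leaves. This is a contradiction, so the $b$-switches are also active in all these blocks, and the machine accepts.

Conversely, an accepting run gives a feasible point as before, with a sufficiently large number in place of $U$ and with the second rung active in period $1$. The tight constraints along $b_T,\ldots,b_1,s_1,\ldots,s_T,a_T,\ldots,a_1$ force $y_1=1/2$. This proves 1).

2) In the formulation of 1), replace each continuous variable $v$ by $\tilde v=2^{-v}$. A constraint $v-v'\le\beta$ becomes $\tilde v'\le2^{\beta}\tilde v$, and bounds become bounds. In particular, $v\ge0$ becomes $\tilde v\le1$. Add $\tilde v\ge0$, and replace the minimum-output constraint by
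\[
\tilde a_t\le 2^{-G}\bigl(1-\tfrac34y_t\bigr),
\]
which agrees with it at $y_t=0$ and $y_t=1$.

At an extreme point with fractional $y_{t^*}$, we have $2^{-G-2}<\tilde a_{t^*}<2^{-G}$. All values in its component of the tight graph are positive. Scaling the component by $1\pm\epsilon$ and adjusting the attached fractional $y_t$ shows, as before, that one of its variables is held at an integer power of $2$. After applying $-\log_2$, the argument for 1) gives an accepting run. That argument uses only variables in this component, so zero values elsewhere do not affect it.

Conversely, the point built from an accepting run transforms into a feasible point with every $y_t=2/3$. The corresponding tight constraints force $y_1=2/3$.
\end{proof}

\begin{remark}
A failure can always be found by enumerating horizons and capacities. Theorems~\ref{thm:two} and~\ref{thm:three} therefore imply that, in their settings, no computable function of the formulation bounds the cases that must be tested. They also imply that no sound and mechanically checkable proof system proves all true convex hull statements of these kinds.
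\end{remark}

\begin{remark}
The failure in Proposition~\ref{prop:simulate} is not a matter of numerical tolerance. Take as the objective the sum of the slacks of the constraints that force $y_1=1/2$. Its minimum over $Q_T(C)$ is zero. Its minimum over $P_T(C)$ is at least one, because a signed sum of these slacks equals $2y_1-1$. Nor is the undecidability caused by hard optimization. After halving the continuous variables, $P_T(C)$ is a mixed-integer set of difference constraints with half-integral data, and it has a compact extended formulation by \cite{cdew}.
\end{remark}

\section{Conclusions} \label{sec:conclusion}

We determined when an algorithm can verify that a time-invariant ramping formulation is the convex hull for all horizons and all integer capacities. This is possible with one linking variable and impossible with two. For fixed data and three linking variables, it is impossible if upper bounds may be omitted or proportional ramp limits are allowed.

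The algorithm of Theorem~\ref{thm:one} does not cover separate initial or terminal constraints, several independent parameters, or multi-period ramping inequalities whose length grows with the capacity, such as those in \cite[Section~3]{pan17}. We leave these cases open, together with the settings of Theorem~\ref{thm:three} for fewer than three linking variables.

\begin{thebibliography}{99}

\bibitem{cdew} M.~Conforti, M.~Di Summa, F.~Eisenbrand, and L.~A. Wolsey. Network formulations of mixed-integer programs. {\em Mathematics of Operations Research}, 34(1):194--209, 2009.

\bibitem{damci} P.~Damc{\i}-Kurt, S.~K\"u\c{c}\"ukyavuz, D.~Rajan, and A.~Atamt\"urk. A polyhedral study of production ramping. {\em Mathematical Programming}, 158:175--205, 2016.

\bibitem{elgersma} M.~B. Elgersma, K.~I. Aardal, M.~M. de Weerdt, and G.~Morales-Espa\~na. Tight formulations for unit commitment with different levels of details -- Part I: Models and theoretical insights. arXiv:2607.07421, 2026.

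\bibitem{gentile} C.~Gentile, G.~Morales-Espa\~na, and A.~Ramos. A tight MIP formulation of the unit commitment problem with start-up and shut-down constraints. {\em EURO Journal on Computational Optimization}, 5:177--201, 2017.

\bibitem{ijtw} O.~H. Ibarra, T.~Jiang, N.~Tran, and H.~Wang. New decidability results concerning two-way counter machines. {\em SIAM Journal on Computing}, 24(1):123--137, 1995.

\bibitem{knueven} B.~Knueven, J.~Ostrowski, and J.~Wang. The ramping polytope and cut generation for the unit commitment problem. {\em INFORMS Journal on Computing}, 30(4):739--749, 2018.

\bibitem{lee} J.~Lee, J.~Leung, and F.~Margot. Min-up/min-down polytopes. {\em Discrete Optimization}, 1(1):77--85, 2004.

\bibitem{lofberg} J.~L\"ofberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.

\bibitem{minsky} M.~L. Minsky. {\em Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

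\bibitem{orlin} J.~B. Orlin. The complexity of dynamic languages and dynamic optimization problems. In {\em Proceedings of the 13th ACM Symposium on Theory of Computing}, pages 218--227, 1981.

\bibitem{pan16} K.~Pan and Y.~Guan. A polyhedral study of the integrated minimum-up/-down time and ramping polytope. arXiv:1604.02184, 2016.

\bibitem{pan17} K.~Pan and Y.~Guan. Convex hulls for the unit commitment polytope. arXiv:1701.08943, 2017.

\bibitem{panzhou} K.~Pan, K.~Zhou, and Y.~Guan. Polynomial time algorithms and extended formulations for unit commitment problems. arXiv:1608.00042, 2016.

\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis. On recognizing integer polyhedra. {\em Combinatorica}, 10(1):107--109, 1990.

\bibitem{rajan} D.~Rajan and S.~Takriti. Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report RC23628, 2005.

\bibitem{tian} B.~Tian, K.~Pan, and C.-L. Li. A polyhedral study on unit commitment with a single type of binary variables. arXiv:2602.22058, 2026.

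\end{thebibliography}

\end{document}
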